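\documentclass{article}
\usepackage{algorithm}
\usepackage{amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dom}{dom}

\title{Probing Universal Gradient Methods for Minimizing Regularized Finite Sums with a H\"older Smooth Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast rates of incremental gradient methods rest on the smoothness constants of the individual components, which can be $n$ times larger than the constant of their average. We show that convexity of the components is enough once their number $n$ exceeds the dimension $p$. Suppose that the average belongs to $C^{1,v}(\reals^p)$, the regularizer is strongly convex, and $\bar\kappa$ is the resulting condition number at accuracy $\epsilon$. We give a method that knows neither $v$ nor any smoothness constant and reaches accuracy $\epsilon$ with $\tilde O(n+n^{v/(1+v)}p^{1/(1+v)}\sqrt{\bar\kappa})$ component evaluations in expectation. A lower bound for all randomized methods shows that, up to logarithms, the rate $n+\sqrt{np\bar\kappa}$ is optimal for $v=1$ and $n/p\le\bar\kappa\le n$. It also shows, for every $v$, that $n\approx p\bar\kappa^{(1+v)/2}$ is the threshold at which polylogarithmically many passes over the data suffice.
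\end{abstract}

\section{Introduction and problem statement}

Incremental methods such as SAG~\cite{sag}, SVRG~\cite{svrg} and MISO~\cite{miso} converge linearly on smooth strongly convex finite sums while reading one component at a time. Accelerated versions~\cite{lanzhou,katyusha} essentially attain the dimension-free lower bounds of~\cite{ws}. Universal methods~\cite{nesterov} cover the wider class $C^{1,v}(\reals^p)$, $0\le v\le1$, of convex functions satisfying
\begin{equation}\label{eq:holder}
\|\nabla g(x)-\nabla g(y)\|\le M\|x-y\|^v\qquad(x,y\in\reals^p),
\end{equation}
where $\nabla g$ is an arbitrary subgradient. We write $M_v(g)$ for the least such $M$. The problem of interest is
\begin{equation}\label{eq:problem}
\minimize_{x\in\reals^p}\ f(x):=g(x)+h(x),\qquad g=\frac1n\sum_{i=1}^n g_i .
\end{equation}
Here each $g_i:\reals^p\to\reals$ is convex, and $h$ is a known proper, closed, $\mu$-strongly convex function with $\mu>0$. The minimizer is $x^*$ and the minimum is $f^*$. A \emph{call} returns the value and a subgradient of one $g_i$ at one point of $\reals^p$, and a \emph{pass} means $n$ calls. At accuracy $\epsilon$ there are two natural condition numbers:
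\[
\bar\kappa=\frac{\gamma(M_v(g),\epsilon)}{\mu},\qquad
\kappa_{\max}=\frac{\gamma(\max_iM_v(g_i),\epsilon)}{\mu},\qquad
\text{where }\ \gamma(M,\epsilon)=\epsilon^{-\frac{1-v}{1+v}}M^{\frac2{1+v}} .
\]

Shi and Liu~\cite[Theorem 3.1]{shiliu} state a linear rate for their stochastic universal gradient (SUG) method on Problem~\eqref{eq:problem}. Its contraction factor is below one only if $\kappa_{\max}<1$. Later work removed this restriction. With restarts, the accelerated universal method of Rodomanov, Jiang and Stich~\cite{rjs} needs only polylogarithmically many passes as long as $\kappa_{\max}\le n$.

These guarantees, however, are governed by the individual constants. Take $p=v=1$, and let $g_i''$ equal $n$ on $[i,i+1]$ and $0$ elsewhere. Then every $M_1(g_i)$ is $n$, whereas $M_1(g)=1$. On such sums the incremental bounds, even with sampling proportional to known constants~\cite{katyusha}, are no better than the batch bound. Local smoothness has been exploited before~\cite{local}. But for general convex components with only $M_v(g)$ bounded, the best guarantees that we know of are those of batch gradient and cutting-plane methods. In this paper we improve on them. For $n\ge p$ the numbers of passes are as follows, omitting logarithmic factors and an additive $1$.
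\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Method & Passes\\ \hline
SUG~\cite{shiliu} & $1/(1-\kappa_{\max})$ at best, only if $\kappa_{\max}<1$\\
Restarted UniFastSvrg~\cite{rjs}; Katyusha~\cite{katyusha} if $v=1$ & $(\kappa_{\max}/n)^{\frac{1+v}{1+3v}}$\\
Restarted batch method~\cite{nesterov,grimmer} & $\bar\kappa^{\frac{1+v}{1+3v}}$\\
Cutting planes, see~\cite{dong} & $p$\\
Theorem~\ref{thm:pug} & $(p/n)^{\frac1{1+v}}\sqrt{\min\{\bar\kappa,\kappa_{\max}/p\}}$\\ \hline
\end{tabular}
\end{center}
For instance, let $v=1$, $n=p^3$, $\bar\kappa=p^2$ and $\kappa_{\max}=n\bar\kappa$. The earlier bounds give about $p$ passes, and ours gives polylogarithmically many.

The main idea is that variance reduction needs a quadratic upper bound on each component only \emph{around the snapshot point}. For a convex component such a bound can be read off from a few values at distant random points, which we call probes. The sum of these bounds over $i$ is controlled by $g$ alone. The closest precedent is the work of Jambulapati, Lee, Liu and Sidford~\cite{jlls}, who obtain sampling weights for sums of norms by evaluation at random points.

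Section~\ref{sec:pug} presents the probing universal gradient (PUG) method and the main theorem. Section~\ref{sec:smooth} gives a variant with cheap steps for $v=1$, Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:end} concludes. All proofs are in the appendix.

\subsection{Notations and lemmas}

Norms are Euclidean, $t_+=\max\{t,0\}$, and $B(y,r)$ is a closed ball. A \emph{tangent} of a convex function at $x$ is an affine minorant that is exact at $x$. If $\phi\ge0$ is convex, then integrating~\eqref{eq:holder} gives
\begin{equation}\label{eq:growth}
\phi(y+u)\le\phi(y+u)+\phi(y-u)\le2\phi(y)+2M_v(\phi)\|u\|^{1+v}.
\end{equation}

Let $\phi_1,\dots,\phi_n:\reals^p\to[0,\infty)$ be convex. To \emph{probe} them at $y$, with radius $r>0$ and integer depth $\Lambda\ge1$, we draw independent vectors $\xi_1,\dots,\xi_{22\Lambda}$ and compute
\begin{equation}\label{eq:probe}
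w_i=\max_{1\le j\le\Lambda,\ 1\le l\le22\Lambda}4^{1-j}\phi_i(y+2^{j+1}r\xi_l),\qquad W=\sum_{i=1}^nw_i .
\end{equation}
The $\xi_l$ are either uniform on $\{\pm1\}^p$ (sign probes) or standard normal (Gaussian probes). If $W=0$, we read $w_i/W$ as $1/n$.

\begin{lemma}\label{lem:probe}
With probability at least $1-ne^{-\Lambda}$, we have $\phi_i(x)\le w_i(1+\|x-y\|^2/r^2)$ for all $i$ and all $x\in B(y,2^\Lambda r)$.
\end{lemma}

The next lemma is the usual co-coercivity argument, run with smoothness at a single point.

\begin{lemma}\label{lem:slope}
Let $\phi:\reals^p\to[0,\infty)$ be convex, let $w>0$ and $0<r\le\rho$, and suppose that $\phi(x)\le w(1+\|x-y\|^2/r^2)$ on $B(y,3\rho)$. If $l$ is a tangent of $\phi$ at a point of $B(y,\rho)$ and $b=\phi(y)-l(y)$, then $r^2\|\nabla l\|^2\le4w(b+w)$.
\end{lemma}

The last lemma keeps the errors caused by nonsmoothness from accumulating. Densities on a convex set are taken with respect to Lebesgue measure on its affine hull.

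\begin{lemma}\label{lem:hinge}
Let $Z$ have density proportional to $e^{-U}$ on a compact convex set, where $U$ is $\sigma^{-2}$-strongly convex. Let $l$ be affine and $\theta\ge0$, with $\sigma^2\|\nabla l\|^2\le\theta+10^{-6}$. Then
\[
-\log\E\,e^{-l(Z)_+}\ge0.99\,\bigl(l(\E Z)-\theta\bigr).
\]
\end{lemma}

\section{Probing Universal Gradient Method}\label{sec:pug}

Like SUG, the method keeps one surrogate for each component. Ours are affine minorants $\ell_i\le g_i$. For $y\in\dom h$ they provide the computable error bound
\[
\gap(y,\ell):=f(y)-\min_x\Bigl[\frac1n\sum_i\ell_i(x)+h(x)\Bigr]\ \ge\ f(y)-f^* .
\]
Algorithm~\ref{alg:pug} halves this gap in each iteration, searching for a momentum parameter $k$ by doubling.

\begin{algorithm}[H]
\caption{PUG: the probing universal gradient method}\label{alg:pug}
\textbf{Input}: $x^0\in\dom h$ and $\epsilon>0$. Let $\ell_i^0$ be a tangent of $g_i$ at $x^0$, and set $t=0$.

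1: \textbf{while} $\gap(x^t,\ell^t)>\epsilon$ \textbf{do}

2: \quad For $k=2,4,8,\dots$ run Algorithm~\ref{alg:trial} on $(x^t,\ell^t,k)$, until its output has gap at most $\frac12\gap(x^t,\ell^t)$.

3: \quad Call this output $(x^{t+1},\ell^{t+1})$ and set $t\leftarrow t+1$.

4: \textbf{end while}

\textbf{Output}: $x^t$.
\end{algorithm}

A trial with input $(y_0,\ell,k)$ uses $\Delta=\gap(y_0,\ell)$ and the functions
\[
\phi_i=\frac{g_i-\ell_i}{n},\qquad\phi=\sum_i\phi_i,\qquad
\psi=\frac1n\sum_i\ell_i+h-\min\Bigl[\frac1n\sum_i\ell_i+h\Bigr],\qquad F=\phi+\psi .
\]
All of them are convex and nonnegative, $F-f$ is constant, and $F(y_0)=\Delta$. Put $X=\{\psi\le\Delta\}$, $N=n+p$, and
\[
\Lambda=\lceil\log(2200k^2N)\rceil,\qquad K=100k,\qquad T=3\cdot10^6N\Lambda^3,
\]
\[
R=\sqrt{\Delta/\mu},\qquad r=\frac{R}{k\sqrt p},\qquad A=\frac{p\Lambda}{\Delta},\qquad\eta=\frac{A}{kT}.
\]
The constants are not optimized. The coupling of $x$, $y$ and $z$ below follows Katyusha~\cite{katyusha}. The choice of $z$, and the volume argument used to analyze it, follow continuous exponential weights~\cite{hak}.

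\begin{algorithm}[H]
\caption{One trial of PUG}\label{alg:trial}
\textbf{Input}: $(y_0,\ell,k)$. Set $U=A\psi$ and $\hat\phi_i=0$ for all $i$.

1: \textbf{for} epochs $e=1,\dots,K$ \textbf{do}

2: \quad Let $y=y_{e-1}$. Compute~\eqref{eq:probe} with sign probes, and set $q_i=\dfrac{w_i}{2W}+\dfrac{\phi_i(y)+\Delta/n}{2(\phi(y)+\Delta)}$.

3: \quad \textbf{repeat} $T$ times

4: \qquad $U\leftarrow U+\eta\psi$. Let $z$ be the mean of the density proportional to $e^{-U}$ on $X$, and $x=y+(z-y)/k$.

5: \qquad Draw $i$ with probability $q_i$ and obtain a tangent $l$ of $\phi_i$ at $x$.

6: \qquad $U\leftarrow U+\eta\,l_+/q_i$ and $\hat\phi_i\leftarrow\max\{\hat\phi_i,l\}$.

7: \quad Let $y_e$ be whichever of $y$ and the average of the $T$ points $x$ has the smaller value of $f$.

8: \textbf{end for}

9: Let $u$ minimize $\psi+\sum_i\hat\phi_i$. Choose tangents $l_i$ of $\hat\phi_i$ at $u$ so that $u$ also minimizes $\psi+\sum_il_i$.

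\textbf{Output}: $y_K$ and the minorants $\ell_i+nl_i$.
\end{algorithm}

The choice in Step 9 is possible by the sum rule for subdifferentials.

\subsection{Convergence Analysis of PUG}

\begin{theorem}\label{thm:pug}
Let $\Delta_0=\gap(x^0,\ell^0)>\epsilon$. The iterates of PUG always satisfy $f(x^t)-f^*\le2^{-t}\Delta_0$, and its output has error at most $\epsilon$. For every $v\in[0,1]$ with $M_v(g)<\infty$, the expected number of calls is
\begin{equation}\label{eq:main}
O\Bigl(\bigl(N+N^{\frac v{1+v}}p^{\frac1{1+v}}\sqrt\kappa\bigr)\log^3(N+\kappa)\,\Bigl\lceil\log_2\frac{\Delta_0}\epsilon\Bigr\rceil\Bigr),
\end{equation}
where $N=n+p$, $\kappa=\min\{\bar\kappa,\kappa_{\max}/p\}$, and the implied constant is absolute.
\end{theorem}

Some comments on this theorem are in order. In them we take $n\ge p$.
\begin{itemize}
\item Each halving costs $O(\log^3n)$ passes in expectation whenever $\bar\kappa\le(n/p)^{2/(1+v)}$. This condition involves only the average, and it replaces the condition $\kappa_{\max}<1$ of SUG.
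\item Since $\frac{1+v}{1+3v}\ge\frac12$, the bound is never worse, up to logarithms, than the three gradient bounds in the table. Cutting planes remain better when $\kappa$ is very large.
\item The theorem counts calls only. Step 4 requires no calls, but it computes the mean of an explicit log-concave density, which is expensive.
\end{itemize}

\section{Probing Gradient Method for a Smooth Average}\label{sec:smooth}

For $v=1$, ordinary proximal steps can replace the means, and a trace can replace the dimension. Suppose that $\nabla g$ is Lipschitz and that we know $\tau>0$ with $\tr\nabla^2g\le\tau$ almost everywhere. Any $\tau\ge pM_1(g)$ is admissible. Put
\[
L=800\Lambda^2\tau,\qquad k=2+\bigl\lceil\sqrt{L/(n\mu)}\bigr\rceil,\qquad K=100k,\qquad\eta=k/(8L),
\]
where $\Lambda$ is the least positive integer for which $2^\Lambda\ge800kn$. Thus $\Lambda=O(\log(2n+\tau/\mu))$.

\begin{algorithm}[H]
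\caption{One run of the probing gradient method}\label{alg:smooth}
\textbf{Input}: $y_0\in\dom h$ and $\Delta>0$. Set $R=\sqrt{\Delta/\mu}$, $r=R/(10k^2\sqrt n)$ and $z=y_0$.

1: \textbf{for} epochs $e=1,\dots,K$ \textbf{do}

2: \quad Let $y=y_{e-1}$ and $\phi_i=(g_i-\ell_i)/n$, where $\ell_i$ is the tangent of $g_i$ at $y$.

3: \quad Compute~\eqref{eq:probe} with fresh Gaussian probes until $W\le Lr^2/2$. Set $q_i=\frac{w_i}{2W}+\frac1{2n}$.

4: \quad \textbf{repeat} $n$ times

5: \qquad Let $x=y+(z-y)/k$, draw $i$ with probability $q_i$, and put $G=\nabla g(y)+\nabla\phi_i(x)/q_i$.

6: \qquad $z^+=\arg\min_{u\in B(y_0,\sqrt2R)}\{\langle G,u\rangle+h(u)+\frac1{2\eta}\|u-z\|^2\}$, \ $x^+=y+(z^+-y)/k$, \ $z\leftarrow z^+$.

7: \quad Let $y_e$ be whichever of $y$ and the average of the $n$ points $x^+$ has the smaller value of $f$.

8: \textbf{end for}

\textbf{Output}: $y_K$.
\end{algorithm}

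\begin{theorem}\label{thm:smooth}
Let $\Delta_0>\epsilon$ be as above, $S=\lceil\log_2(\Delta_0/\epsilon)\rceil$ and $\delta\in(0,\frac12]$. Starting from $x^0$, for $s=0,\dots,S-1$ perform $\lceil\log_2(S/\delta)\rceil$ consecutive runs of Algorithm~\ref{alg:smooth} with $\Delta=2^{-s}\Delta_0$. With probability at least $1-\delta$, the final point has error at most $\epsilon$. The expected number of calls is
\[
O\Bigl(\bigl(n+\sqrt{n\tau/\mu}\bigr)\Lambda^3S\log(S/\delta)\Bigr).
\]
\end{theorem}

For quadratic components with known constants, such a trace bound follows from~\cite{katyusha}, because then $\frac1n\sum_iM_1(g_i)\le\tr\nabla^2g$. The example in the introduction shows that this inequality can fail by a factor $n$ for general convex components.

\section{Lower Bound for Randomized Methods}\label{sec:lower}

The following theorem allows arbitrary adaptive queries anywhere in $\reals^p$ and unlimited computation.

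\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $v\in[0,1]$, $n\ge p\ge2$ and $\kappa>0$. Put $\Theta=p\kappa^{(1+v)/2}/n$, and suppose that
\[
k:=\Bigl\lfloor c\min\Bigl\{\bigl(\Theta/\log n\bigr)^{\frac2{3+v}},\ \sqrt{p/\log n}\Bigr\}\Bigr\rfloor\ge1 .
\]
Then there are $\mu,\epsilon>0$ such that, for every randomized method making at most $nk/512$ calls, some instance of~\eqref{eq:problem} with $h=\frac\mu2\|\cdot\|^2$ and $\bar\kappa\le\kappa$ forces an error greater than $\epsilon$ with probability at least $7/8$. At $x^0=0$ this instance has $\Delta_0\le32n^2\epsilon$.
\end{theorem}

In this notation PUG uses $\tilde O(1+\Theta^{1/(1+v)})$ passes. Up to logarithmic factors, the two theorems compare as follows.
\begin{itemize}
\item For $v=1$ and $n/p\le\kappa\le n$ they match, and the complexity is $\sqrt{np\kappa}$ calls.
\item For every $v$, polylogarithmically many passes suffice when $\Theta\le1$, while a power of $p$ is necessary once $\Theta$ exceeds any fixed positive power of $p$.
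\item For $v<1$ and $\Theta>1$, the exponents $\frac1{1+v}$ and $\frac2{3+v}$ differ, and we do not claim that~\eqref{eq:main} is optimal.
\end{itemize}

\section{Conclusions}\label{sec:end}

When there are more components than variables, a H\"older condition on the average alone suffices for accelerated variance reduction. We have located, for every exponent, the threshold at which polylogarithmically many passes are enough, and have determined the optimal rate for $v=1$ and $n/p\le\bar\kappa\le n$. The analysis is Euclidean, and the probes use the fact that~\eqref{eq:holder} holds far from the solution. Closing the gap for $v<1$ and avoiding the means in Algorithm~\ref{alg:trial} are not addressed here.

\appendix
\section*{Appendix}

\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
For either type of probe, $\langle a,\xi\rangle$ is symmetric, with second moment $\|a\|^2$ and fourth moment at most $3\|a\|^4$. The Paley--Zygmund inequality gives
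\[
\Pr\bigl(\langle a,\xi\rangle\ge\|a\|/2\bigr)\ge\tfrac12\cdot\tfrac{(3/4)^2}3=\tfrac3{32}.
\]
Fix $i$ and $j$, and put $s=2^jr$. Let $\bar x$ maximize $\phi_i$ on $B(y,s)$, and let $a\in\partial\phi_i(\bar x)$. Then
\[
\phi_i(y+2s\xi)\ge\phi_i(\bar x)+2s\langle a,\xi\rangle-s\|a\| .
\]
Hence $\phi_i\le4^{j-1}w_i$ on $B(y,2^jr)$, except with probability $(29/32)^{22\Lambda}\le e^{-2\Lambda}$. The union over $i$ and $j$ has probability at most $n\Lambda e^{-2\Lambda}\le ne^{-\Lambda}$. Finally, the least $j\ge1$ with $x\in B(y,2^jr)$ satisfies $4^{j-1}\le1+\|x-y\|^2/r^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $x$ be the point of tangency. We may assume $a=\nabla l\ne0$, and we put $e=a/\|a\|$. As $l(x)\ge0$, we have $\rho\|a\|\le\phi(x+\rho e)\le5w\rho^2/r^2$. So $t=r^2\|a\|/(2w)$ is at most $3\rho$. As $l(y)\ge-b$,
\[
t\|a\|-b\le l(y+te)\le w+wt^2/r^2 .
\]
Substituting the value of $t$ gives the claim.
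\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
We use two known facts. A density $e^{-U}$ with $\sigma^{-2}$-strongly convex $U$ has covariance at most $\sigma^2I$~\cite{bl}. A one-dimensional marginal of a log-concave law is log-concave, and if its standard deviation is $s_0>0$, its density is at most $1/s_0$~\cite[Theorem 5.1 and Lemma 5.5]{lv}.

Put $Y=l(Z)$, $m=\E Y$, $s=\sigma\|\nabla l\|$ and $J=-\log\E e^{-Y_+}\ge0$. We may assume $m>\theta$. The first fact applies to every exponential tilt of the density, so $t\mapsto\log\E e^{-tY}$ has second derivative at most $s^2$. Therefore
\[
J\ge-\log\E e^{-Y}\ge m-s^2/2 .
\]
If $\theta\ge10^{-6}$, then $s^2/2\le\theta$ and we are done. Otherwise $s\le0.002$, and for $m\ge s$ the display gives $J\ge0.99m$.

It remains to treat $0<m<s\le0.002$. Let $s_0\le s$ be the standard deviation of $Y$. The density bound gives $\E|Y-m|\ge s_0/4$, so $\E Y_+\ge\max\{m,s_0/8\}$. Hence $\E Y^2=m^2+s_0^2\le9s\,\E Y_+$, and
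\[
J\ge\E(1-e^{-Y_+})\ge\E Y_+-\tfrac12\E Y^2\ge(1-4.5s)\,\E Y_+\ge0.99m.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:pug}}

The error bounds follow from the acceptance and stopping rules, and there are at most $\lceil\log_2(\Delta_0/\epsilon)\rceil$ iterations. A trial makes $O(K(n\Lambda^2+T))=O(kN\log^3(kN))$ calls. We show below that a trial with
\[
k\ge k^*:=\max\bigl\{2,\ (p/N)^{\frac1{1+v}}\sqrt\kappa\bigr\}
\]
is rejected with probability at most $1/4$. The expected cost of an iteration is then
\[
O\Bigl(\sum_{j\ge0}4^{-j}\,2^jk^*N\bigl(j+\log(k^*N)\bigr)^3\Bigr)=O\bigl(k^*N\log^3(N+\kappa)\bigr),
\]
which gives~\eqref{eq:main}.

Fix such a trial. Write $\bar M=M_v(g)$, $M_{\max}=\max_iM_v(g_i)$ and $M=\min\{\bar M,p^{-(1+v)/2}M_{\max}\}$. Then $\kappa=\gamma(M,\epsilon)/\mu$, and $\bar M\le pM$ because $\bar M\le M_{\max}$. Since $\Delta>\epsilon$, we have $MR^{1+v}/\Delta\le\kappa^{(1+v)/2}$. Consequently
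\begin{equation}\label{eq:k}
M(R/k)^{1+v}\le N\Delta/p,\qquad\bar MR^{1+v}\le k^2N\Delta .
\end{equation}
Step 7 ensures $F(y_e)\le F(y_{e-1})\le\Delta$, so every snapshot $y$ lies in $X$ and has $\phi(y)\le\Delta$. By strong convexity, $X$ has diameter at most $2\sqrt2R<3R$. Also
\begin{equation}\label{eq:q}
q_i\ge\frac{\phi_i(y)+\Delta/n}{4\Delta}\ge\frac1{4n}.
\end{equation}

\paragraph{Step 1: the sampling weights.}
Put $H=1500\Lambda^2N\Delta/p$. Call an epoch \emph{good} if
\begin{equation}\label{eq:good}
\phi_i(x)\le q_iH\bigl(1+\|x-y\|^2/r^2\bigr)\qquad\text{for all $i$ and all }x\in B(y,9R/k).
\end{equation}

Suppose first that $M=\bar M$. Since $\|r\xi_l\|=R/k$, inequalities~\eqref{eq:growth} and~\eqref{eq:k} give
\[
4^{1-j}\phi(y+2^{j+1}r\xi_l)\le2\Delta+32\bar M(R/k)^{1+v}\le34N\Delta/p .
\]
Bounding the maximum in~\eqref{eq:probe} by the sum of its $22\Lambda^2$ terms, we get $2W\le H$. Thus $w_i\le2Wq_i\le q_iH$. As $2^\Lambda\ge9\sqrt p$, Lemma~\ref{lem:probe} shows that, given the past, the epoch is good with probability at least $1-ne^{-\Lambda}$.

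Otherwise $M_{\max}r^{1+v}=M(R/k)^{1+v}\le N\Delta/p$. Applying~\eqref{eq:growth} to $\phi_i$ gives
\[
\phi_i(x)\le\frac{2N}p\Bigl(\phi_i(y)+\frac\Delta n\Bigr)\bigl(1+\|x-y\|^2/r^2\bigr),
\]
so by~\eqref{eq:q} the epoch is always good.

From now on we analyze an ideal trial, in which the probes of each epoch are drawn conditionally on that epoch being good. It can be coupled with the real trial so that they differ with probability at most $Kne^{-\Lambda}\le1/44$.

\paragraph{Step 2: growth of a potential.}
Define
\[
P=-\log\Bigl(\frac1{\operatorname{vol}X}\int_Xe^{-U}\Bigr),
\]
which is initially nonnegative. Let $Z$ have the density used in Step 4 of the algorithm, so that $\E Z=z$. Adding $\eta\psi$ to $U$ raises $P$ by $\log\E e^{\eta\psi(Z)}\ge\eta\psi(z)\ge0$, by Jensen's inequality.

Next consider Step 6, and put $b=\phi_i(y)-l(y)\ge0$. The function $U$ is $\sigma^{-2}$-strongly convex with $\sigma^2=1/(A\mu)\le k^2r^2$. Put $\beta=k\eta H=1/2000$ and $\theta=(k-1)\eta b/q_i$. Lemma~\ref{lem:slope}, with $w=q_iH$ and $\rho=3R/k$, gives
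\[
\sigma^2\Bigl\|\frac\eta{q_i}\nabla l\Bigr\|^2\le4\beta\Bigl(\frac{k\eta b}{q_i}+\beta\Bigr)\le\theta+10^{-6}.
\]
Since $z=kx-(k-1)y$, we have $l(z)-(k-1)b=k\phi_i(x)-(k-1)\phi_i(y)$. By Lemma~\ref{lem:hinge}, Step 6 therefore raises $P$ by at least
\[
0.99\,\frac\eta{q_i}\bigl[k\phi_i(x)-(k-1)\phi_i(y)\bigr].
\]
Convexity gives $\psi(z)\ge k\psi(x)-(k-1)\psi(y)$. Averaging over $i$, the conditional expected increase of $P$ in one inner step is thus at least $0.99\eta[kF(x)-(k-1)F(y)]$.

By Step 7, the average of $F(x)$ over epoch $e$ is at least $F(y_e)$. Moreover
\begin{equation}\label{eq:telescope}
\sum_{e=1}^K\bigl[kF(y_e)-(k-1)F(y_{e-1})\bigr]=\sum_{e=1}^KF(y_e)+(k-1)\bigl(F(y_K)-F(y_0)\bigr)\ge KF(y_K)-k\Delta .
\end{equation}
As $\eta T=A/k$ and $F(y_K)\le\Delta$, the final value of the potential satisfies
\begin{equation}\label{eq:Plow}
\E P\ge0.99A\bigl(100\,\E F(y_K)-\Delta\bigr)\ge A\bigl(100\,\E F(y_K)-2\Delta\bigr).
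\end{equation}

\paragraph{Step 3: the total weight of a component.}
Let $\omega_i$ be the sum of $1/(KTq_i)$ over the steps in which $i$ is drawn, and put $\omega=\max\{1,\omega_1,\dots,\omega_n\}$. Each of the $KT$ increments of $\omega_i$ has conditional mean $1/(KT)$. By~\eqref{eq:q} it lies in $[0,a]$, where $a=4n/(KT)$. Hence $\E e^{\lambda\omega_i/a}\le\exp((e^\lambda-1)/a)$ for $\lambda>0$, and the same bound holds with the constant $1$ in place of $\omega_i$. With $\lambda=1/200$, Jensen's inequality yields
\[
\E\omega\le\frac{e^\lambda-1}\lambda+\frac a\lambda\log(n+1)\le1.01 .
\]

\paragraph{Step 4: an upper bound on the potential.}
Put $\hat\phi=\sum_i\hat\phi_i$ and $V=\psi(u)+\hat\phi(u)$, with $u$ from Step 9. Since $0\le\hat\phi\le\phi$, we have $0\le V\le\min F\le\Delta$, and so $u\in X$. The gap of the output equals $F(y_K)-V\ge0$.

As $\eta KT=100A$, the final $U$ is at most $A\psi+100A(\psi+\omega\hat\phi)$. By~\eqref{eq:growth} and~\eqref{eq:k}, $\phi\le2\Delta+18k^2N\Delta$ on $X$. Therefore
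\[
U(u)\le A\bigl(\Delta+100V+100(\omega-1)\Delta\bigr),\qquad
\sup_XU\le2200k^2N\omega A\Delta\le e^\Lambda\omega A\Delta .
\]
By convexity, $U\le U(u)+\omega A\Delta$ on the set $(1-e^{-\Lambda})u+e^{-\Lambda}X$. This set occupies at least a fraction $e^{-p\Lambda}=e^{-A\Delta}$ of $X$. Hence $P\le U(u)+(\omega+1)A\Delta$, and Step 3 gives
\[
\E P\le A\bigl(100\,\E V+5\Delta\bigr).
\]
Together with~\eqref{eq:Plow}, this yields $\E[F(y_K)-V]\le0.07\Delta$. By Markov's inequality the ideal trial is rejected with probability at most $0.14$. The real trial is thus rejected with probability at most $0.14+1/44<1/4$. \qed

\section{Proof of Theorem~\ref{thm:smooth}}

Since $0\preceq\nabla^2g\preceq\tau I$ almost everywhere, $\nabla g$ is $\tau$-Lipschitz. Each $g_i$ is differentiable, because the $g_i$ are convex and their sum is differentiable. Gaussian integration by parts gives
\[
\frac{d}{ds}\E g(y+s\xi)=s\,\E\tr\nabla^2g(y+s\xi)\le s\tau,\qquad\text{so}\qquad\E\sum_i\phi_i(y+s\xi)\le\frac{\tau s^2}2 .
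\]
Bounding the maximum in~\eqref{eq:probe} by a sum, we get $\E W\le176\Lambda^2\tau r^2\le Lr^2/4$. Each attempt in Step 3 is therefore accepted with probability at least $1/2$. So a run costs $O(kn\Lambda^2)=O((n+\sqrt{n\tau/\mu})\Lambda^3)$ calls in expectation, whatever its input.

A run never increases $f$. By a union bound over $s$, it is enough to show that if $f(y_0)-f^*\le\Delta$, then $f(y_K)-f^*\le\Delta/2$ with probability at least $1/2$. Under this hypothesis $x^*\in B(y_0,\sqrt2R)$.

The accepted probes violate the conclusion of Lemma~\ref{lem:probe} with probability at most $2ne^{-\Lambda}$. As before, we pass to an ideal run in which this never happens, at a cost of $2Kne^{-\Lambda}\le1/4$ in probability. We have $w_i\le q_iLr^2$, $2^\Lambda r\ge9R/k$ and $\|x-y\|\le3R/k$. Put $b=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. Given the past, $\E G=\nabla g(x)$, and Lemma~\ref{lem:slope}, summed over $i$, gives
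\begin{equation}\label{eq:var}
\E\|G-\nabla g(x)\|^2\le\sum_i\frac{\|\nabla\phi_i(x)\|^2}{q_i}\le4Lb+4L^2r^2 .
\end{equation}

The rest follows the analysis of~\cite{katyusha}. We use $x^+-x=(z^+-z)/k$, the smoothness of $g$, the inequality $\frac\tau{2k}\le\frac1{4\eta}$ and Young's inequality, and then the optimality of $z^+$:
\begin{align*}
kg(x^+)+h(z^+)&\le kg(x)+\langle G,z^+-z\rangle+h(z^+)+\tfrac1{2\eta}\|z^+-z\|^2+\eta\|G-\nabla g(x)\|^2\\
&\le kg(x)+\langle G,x^*-z\rangle+h(x^*)+\tfrac1{2\eta}\bigl(\|z-x^*\|^2-\|z^+-x^*\|^2\bigr)+\eta\|G-\nabla g(x)\|^2 .
\end{align*}
Since $x^*-z=(x^*-x)+(k-1)(y-x)$, convexity gives
\[
kg(x)+\langle\nabla g(x),x^*-z\rangle\le g(x^*)+(k-1)(g(y)-b).
\]
Also $kh(x^+)\le(k-1)h(y)+h(z^+)$ and $4\eta L\le k-1$. Writing now $F=f-f^*$, we obtain from~\eqref{eq:var}
\[
k\,\E F(x^+)-(k-1)F(y)\le\tfrac1{2\eta}\bigl(\|z-x^*\|^2-\E\|z^+-x^*\|^2\bigr)+\tfrac12kLr^2 .
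\]
Sum over all $nK$ steps and apply~\eqref{eq:telescope}. As $LR^2\le nk^2\Delta$,
\[
\E F(y_K)\le\frac\Delta{100}+\frac{8LR^2}{100nk^2}+\frac{LR^2}{200nk^3}\le\frac\Delta{10}.
\]
The real run thus fails with probability at most $1/5+1/4<1/2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

The construction hides the links of a chain in random components. Chains that ignore small correlations come from~\cite{ws}. The common term that masks the links is inspired by the wall function of~\cite{bjlls}.

Put $d=\lceil640k^2\log n\rceil$, which is at most $p$ if $c$ is small. Let $m=\lfloor p/d\rfloor$ and $n'=\lfloor n/m\rfloor$. Then $n'\ge d$, $mn'\ge n/2$ and $p\le2md$. We form $m$ independent blocks, each with its own $d$ coordinates and its own $n'$ components. Any remaining components are zero. Set $\mu=1/(2n)$ and $\epsilon=mk/(8n)$.

\paragraph{Step 1: one block.}
Draw a uniformly random orthonormal sequence $u_1,\dots,u_k\in\reals^d$. Independently, draw a uniformly random sequence of distinct component indices $i_1,\dots,i_k$ of the block. Put $\alpha=1/(4k)$, $c_0=0$ and $c_j=u_1+\dots+u_j$. For $0\le j\le k$, let $D_j$ be the distance to
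\[
C_j=\operatorname{conv}\bigcup_{0\le l\le j}B\bigl(c_l,(k-l)\alpha\bigr),
\]
and define
\[
\Psi_j(x,t)=\min_{x',t'}\bigl[\max\{D_j(x'),t'\}+2\|x-x'\|^2+2(t-t')^2\bigr].
\]
This is a Moreau envelope of a convex $1$-Lipschitz function. It is therefore convex, with a $4$-Lipschitz gradient of norm at most $1$. Clearly $\Psi_k\le\Psi_j$. Taking $x'$ on the segment from $x$ to its projection on $C_j$ shows that $\Psi_j(x,t)=\chi(D_j(x),t)$, where
\[
\chi(s,t)=\min_{s'\ge0,\,t'}\bigl[\max\{s',t'\}+2(s-s')^2+2(t-t')^2\bigr].
\]
For $t=0$ the minimum is attained at $s'=(s-\frac14)_+$, $t'=0$. It follows that, for $s\ge0$,
\begin{equation}\label{eq:chi}
\chi(s,t)\ge\chi(s,0)\ge0,\qquad\chi(s,t)=\chi(s,0)\ \text{ if }t\le(s-\tfrac14)_+,\qquad\chi(s,t)\ge\max\{s,t\}-\tfrac18 .
\end{equation}
With the convention $\langle u_0,x\rangle:=1$, put $t_l(x)=2k(\langle u_{l-1},x\rangle-\langle u_l,x\rangle)-\frac12$. Component $i_l$ is $\Psi_k(x,t_l(x))$, and every other component of the block is $\Psi_k(x,0)$. All of them vanish at $c_k$, so $f^*\le\frac\mu2mk=2\epsilon$.

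\paragraph{Step 2: the H\"older constant of the average.}
The linear part of $x\mapsto(t_1(x),\dots,t_k(x))$ has norm at most $4k$. So the affine map sending $x$ to the $n'$ arguments of $\Psi_k$ has linear part of squared norm at most $n'+16k^2\le2n'$. The sum over one block therefore has an $8n'$-Lipschitz gradient of norm at most $2n'$. Consequently $\nabla g$ is $(8/m)$-Lipschitz and has norm at most $2/\sqrt m$. This gives $M_v(g)\le8m^{-(1+v)/2}$, and
\[
\bar\kappa^{\frac{1+v}2}=\frac{M_v(g)}\epsilon\Bigl(\frac\epsilon\mu\Bigr)^{\frac{1+v}2}\le\frac{32n}m\,k^{\frac{v-1}2}\le\frac{64nd}p\,k^{\frac{v-1}2}=O\Bigl(\frac np\,k^{\frac{3+v}2}\log n\Bigr).
\]
For small $c$ this implies $\bar\kappa\le\kappa$. Also $\Delta_0=\|\nabla g(0)\|^2/(2\mu)\le32n^2\epsilon$.

\paragraph{Step 3: a simulated oracle.}
Fix the random seed of the method, which makes at most $Q=\lfloor nk/512\rfloor$ calls. Give each block a state $j$, initially $0$. On a call to component $i$ of the block, the simulated oracle first increases $j$ by one if $j<k$ and $i=i_{j+1}$. It then answers with $\Psi_j(\cdot,t_l(\cdot))$ if $i=i_l$ for some $l\le j$, and with $\Psi_j(\cdot,0)$ otherwise.

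Let $x$ be the block's part of a query point, with $j$ the updated state, or its part of the final output. Let $\zeta$ be the component of $x$ orthogonal to $u_1,\dots,u_j$, so that $\|\zeta\|\le D_j(x)+\frac14$. Let $\nu$ be the unit vector from the projection of $x$ on $C_j$ toward $x$, with $\nu=0$ if $x\in C_j$. Let $\mathcal E$ be the event that, for all such $x$,
\begin{equation}\label{eq:E}
|\langle u_l,\zeta\rangle|\le\alpha\|\zeta\|\quad\text{and}\quad|\langle u_l,\nu\rangle|\le\alpha\qquad\text{for all }l>j .
\end{equation}
The simulated answers so far have used only $u_1,\dots,u_j$ in this block. Given these vectors and the history, each $u_l$ with $l>j$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the spherical cap bound~\cite[Lemma 2.2]{ball}, each inequality in~\eqref{eq:E} fails with probability at most $2e^{-d\alpha^2/4}\le2n^{-10}$. There are at most $2k(Q+m)\le4n^3$ inequalities, so $\Pr(\mathcal E)\ge15/16$.

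On $\mathcal E$ we have $D_k(x)=D_j(x)$. This is clear if $x\in C_j$. Otherwise, for $l>j$,
\[
\langle\nu,c_l\rangle+(k-l)\alpha\le\langle\nu,c_j\rangle+(k-j)\alpha,
\]
so the supporting halfspace of $C_j$ with normal $\nu$ contains $C_k$. Furthermore, for $l\ge j+2$,
\[
t_l(x)\le4k\alpha\bigl(D_j(x)+\tfrac14\bigr)-\tfrac12=D_k(x)-\tfrac14 .
\]
After the update the queried index is never $i_{j+1}$. By~\eqref{eq:chi}, the simulated and true values therefore agree. The gradients agree as well, because two ordered differentiable functions have equal gradients where they touch. Hence on $\mathcal E$ the simulated run is the true run.

\paragraph{Step 4: few blocks are finished.}
In the simulation, given the history, $i_{j+1}$ is uniform among the indices of the block other than $i_1,\dots,i_j$ that have not been called in the current state. If fewer than $n'/4$ calls have been made in this state, there are at least $n'/2$ such indices, so the next call advances the state with probability at most $2/n'$. At most $4Q/n'$ advances occur after longer waits. The expected total number of advances is thus at most $6Q/n'\le mk/32$. By Markov's inequality, with probability at least $15/16$ at least $m/2$ blocks end in a state $j<k$.

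Consider such a block on the event $\mathcal E$. Let $x$ be its part of the output and $D=D_k(x)$. By~\eqref{eq:E},
\[
\sum_{l=1}^kt_l(x)=\frac{3k}2-2k\langle u_k,x\rangle\ge\frac{3k}2-\frac D2-\frac18 .
\]
Apply~\eqref{eq:chi} to the $k$ links and to one further component. The sum over the block is then at least
\[
\Bigl(\frac{3k}2-\frac D2-\frac18\Bigr)-\frac k8+\Bigl(D-\frac18\Bigr)\ge k .
\]
So with probability at least $7/8$ the output has value at least $mk/(2n)=4\epsilon>f^*+\epsilon$. Averaging over the seed and then fixing the instance completes the proof. \qed

\section{An application}

Consider robust regression with $g_i(x)=\varphi(\langle a_i,x\rangle-b_i)$ and $\|a_i\|=1$. Here $\varphi$ is the Huber function with $\varphi''=1/s$ on $[-s,s]$ and $\varphi''=0$ elsewhere. Every component has $M_1(g_i)=1/s$, so the bound of~\cite{katyusha} is $\tilde O(n+\sqrt{n/(s\mu)})$. Suppose that at every $x$ at most a fraction $\rho$ of the residuals lie in $[-s,s]$. Then $\tau=\rho/s$ is admissible, and Theorem~\ref{thm:smooth} gives $\tilde O(n+\sqrt{\rho n/(s\mu)})$ calls. The set of small residuals may change arbitrarily with $x$.

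\end{document}
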